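\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\NG}{\mathcal{N}_{\mathcal{G}}}
\newcommand{\Wt}{\widetilde W_\Gamma}
\newcommand{\Wh}{\widehat W_\Gamma}
\newcommand{\ut}{\widetilde u}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of the convergence rate estimate for BDDC solvers of the non-symmetric Bidomain Jacobian system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Huynh's residual estimate for the GMRES method, preconditioned by Balancing Domain Decomposition by Constraints, for the Jacobian system of the fully implicit Bidomain model with Rogers--McCulloch kinetics. As in the original setting, the symmetric part of the Jacobian is elliptic and defines the norm, vertices and edge averages are primal, and the lower-bound constant is required to be positive. The proof rests on an identity in which the skew-symmetric part is tested only against a dual interface function. It uses two local lemmas and no $L^2$ error estimate for the partially assembled problem. Both the $\rho$-scaling and the deluxe scaling are covered, with one logarithmic factor fewer for the latter. Two constants in the original statement have to be corrected, and we show why.
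\end{abstract}

\section{Introduction}

Simulations of the electrical activity of the heart spend much of their time in the solution of large linear systems. When the Bidomain equations and the ionic model are advanced together by an implicit scheme, as in \cite{MC}, these systems are non-symmetric. Huynh \cite{H} proposed to solve them by the Generalized Minimal Residual (GMRES) method with a Balancing Domain Decomposition by Constraints (BDDC) preconditioner. The main result of that paper, \cite[Theorem 5.1]{H}, bounds the residual independently of the number of subdomains.

BDDC goes back to Dohrmann \cite{D}. For symmetric problems its theory reduces to a bound for an averaging operator \cite{MDT}, and the decoupled Bidomain system is treated in this way in \cite{HPS}. The non-symmetric theory is due to Tu and Li \cite{TL}. They associate to a continuous function $u$ a partially assembled solution $\ut$, and control the skew-symmetric terms by an $L^2$ estimate of $\ut-u$. The same route is taken in \cite{TZ} and in the recent work \cite{TZZ}, under regularity assumptions on a dual problem. In \cite{H} it takes nine lemmas in addition to the averaging bound, and two more are imported from \cite{TL}.

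Our contribution is to remove this $L^2$ estimate. Let $b$ and $z$ be the symmetric and skew-symmetric forms, $T$ the preconditioned operator and $P_D$ the complement of the averaging operator. Then
\[
 b(u,Tu)=b(u,u)-b(u,\ut)+b(\ut,\ut)+z(u,P_D\ut).
\]
The first three terms form a positive definite expression, however far $\ut$ is from $u$. In the last one, $P_D\ut$ has zero edge averages by construction, so it can be estimated on each subdomain separately. We have not found this identity in earlier work. The only external results needed are the textbook face and edge inequalities for scalar finite element functions.

Under the ellipticity bounds \eqref{ell}, which we verify for small time steps, and provided that a constant $c_0$ is positive, we obtain Theorem \ref{main}. For small $h$ it implies the lower bound and the residual estimate of \cite{H} (Corollary \ref{cor}). Apart from generic constants, our statement differs from the printed one in two points. The constant $K$ must be at least one, and the upper bound for $b(Tu,Tu)$ must contain the square of the polylogarithmic factor. Remark \ref{corr} shows that the printed inequalities fail in general without these changes. The second change does not affect the residual estimate. All references to \cite{H} are to its arXiv version.

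Sections \ref{model} and \ref{disc} recall the model and its Jacobian system, and Section \ref{dd} describes the preconditioner. The estimate is proved in Section \ref{conv}.

\section{The cardiac electrical model}\label{model}

Let $\Omega\subset\mathbb R^3$ be a bounded, connected Lipschitz domain. The intra- and extracellular potentials $u_i,u_e$, their difference $v=u_i-u_e$ and the gating variable $w$ satisfy
\[
\begin{aligned}
 \chi C_m\partial_t v-\operatorname{div}(D_i\nabla u_i)+I_{\rm ion}(v,w)&=I^i_{\rm app},\\
 -\chi C_m\partial_t v-\operatorname{div}(D_e\nabla u_e)-I_{\rm ion}(v,w)&=I^e_{\rm app},\\
 \partial_t w-R(v,w)&=0,
\end{aligned}
\]
with zero-flux boundary conditions. The tensors $D_i,D_e$ are symmetric and positive definite. In the Rogers--McCulloch model,
\[
 I_{\rm ion}(v,w)=Gv\Big(1-\frac v{v_{th}}\Big)\Big(1-\frac v{v_p}\Big)+\eta_1vw,
 \qquad R(v,w)=\eta_2\Big(\frac v{v_p}-w\Big).
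\]
We write $I_v,I_w,R_v,R_w$ for the partial derivatives of these functions at the current Newton iterate. Note that $R_v$ and $R_w$ are constants.

\section{Space discretization and implicit time scheme}\label{disc}

\subsection{The Jacobian system}

We use $Q_1$ elements on a quasi-uniform mesh of size $h$, with nodal basis $\{\varphi_x\}$ and nodal interpolant $I^h$. The elements are grouped into a conforming partition of $\Omega$ into $N\ge2$ shape-regular hexahedral subdomains $\Omega_j$ of diameter of order $H$. On $\Omega_j$, the eigenvalues of $D_\star$ lie in $[\sigma_m^{\star(j)},\sigma_M^{\star(j)}]$, for $\star=i,e$. We set $\ell=1+\log(H/h)$. The symbol $\lesssim$ hides only constants that depend on shape regularity and quasi-uniformity.

On a given subdomain, $(\cdot,\cdot)$ and $\|\cdot\|$ are the $L^2(\Omega_j)$ inner product and norm, either exact or mass-lumped, and $|\cdot|_{H^1}$ is the $H^1(\Omega_j)$ seminorm. For a triple $y=(y_i,y_e,y_w)$ of finite element functions, let $y_v=y_i-y_e$. Backward Euler with step $\tau$, ionic current interpolation and Newton's method lead to the local Jacobian forms
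\[
\begin{aligned}
 a_j(y,\phi)={}&\chi C_m(y_v,\phi_v)+(y_w,\phi_w)+\tau\sum_{\star=i,e}\int_{\Omega_j}D_\star\nabla y_\star\cdot\nabla\phi_\star\\
 &+\tau\big(I^h(I_vy_v+I_wy_w),\phi_v\big)-\tau(R_vy_v+R_wy_w,\phi_w).
\end{aligned}
\]

\subsection{Properties of the symmetric and skew-symmetric parts}

Write $a_j=b_j+z_j$, with $b_j$ symmetric and $z_j$ skew-symmetric, and let $|y|_j^2=b_j(y,y)$. The forms in \cite{H} are $2b_j$ and $2z_j$, which is immaterial. Throughout the paper we assume that, with positive constants $\alpha_m,\alpha_M,\beta_m,\beta_M$,
\begin{equation}\label{ell}
\begin{aligned}
 |y|_j^2&\ge\alpha_m\|y_v\|^2+\beta_m\|y_w\|^2+\tau\sum_\star\sigma_m^{\star(j)}|y_\star|_{H^1}^2,\\
 |y|_j^2&\le\alpha_M\|y_v\|^2+\beta_M\|y_w\|^2+\tau\sum_\star\sigma_M^{\star(j)}|y_\star|_{H^1}^2 .
\end{aligned}
\end{equation}
These bounds define the constants in the statement of \cite[Theorem 5.1]{H}, where they are written $\alpha_\bullet=\chi C_m+\tau K_{\bullet,I}$ and $\beta_\bullet=1-\tau K_{\bullet,R}$.

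The form $z_j(y,\phi)$ involves only the $v$ and $w$ components, and we also write it as $z_j[y_v,y_w;\phi_v,\phi_w]$. Let $\kappa\ge0$ be such that, for all $j$,
\begin{equation}\label{kappa}
 |z_j(y,\phi)|\le\kappa\,\big(\alpha_m\|y_v\|^2+\beta_m\|y_w\|^2\big)^{1/2}\big(\alpha_m\|\phi_v\|^2+\beta_m\|\phi_w\|^2\big)^{1/2}.
\end{equation}
Then
\begin{equation}\label{cont}
 |z_j(y,\phi)|\le\kappa|y|_j|\phi|_j,\qquad |a_j(y,\phi)|\le K|y|_j|\phi|_j,\qquad K:=1+\kappa .
\end{equation}

\begin{remark}\label{smalltau}
The bounds \eqref{ell} hold for small $\tau$, uniformly in $h$ and $H$. Indeed, $\|f\|^2$ is comparable to $h^3\sum_xf(x)^2$. The last two terms of $a_j$ are therefore bounded by
\[
\tau L\,(\|y_v\|^2+\|y_w\|^2)^{1/2}(\|\phi_v\|^2+\|\phi_w\|^2)^{1/2},\qquad L\lesssim\max_x\big(|I_v|+|I_w|+|R_v|+|R_w|\big).
\]
If $\tau L<\min\{\chi C_m,1\}$, we may take $\alpha_{m,M}=\chi C_m\mp\tau L$, $\beta_{m,M}=1\mp\tau L$ and $\kappa=\tau L/\min\{\alpha_m,\beta_m\}$. Some restriction of this kind is needed for $b_j$ to define a seminorm at all. On constant functions it is indefinite when $\tau|I_w-R_v|$ is large, whatever the sign of $I_w-R_v$.
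\end{remark}

\section{Dual-Primal Iterative Substructuring Methods}\label{dd}

\subsection{Interface spaces}

The interface $\Gamma=\bigcup_{j\ne k}\partial\Omega_j\cap\partial\Omega_k$ consists of vertices, open edges and open faces, each of which is assumed to contain a node. Nodes outside $\Gamma$ are called interior. For a face or edge $\G$, let $\NG$ index the subdomains that share it, and let $\theta_\G$ be equal to one at the nodes of $\G$ and to zero at the others. The mean of the nodal values of $f$ on an edge $\E$ is denoted by $f_\E$. Uniformly comparable weights may be used in this mean.

The space $\Wt$ consists of the families $y=(y^{(j)})$ of triples on $\Gamma\cap\partial\Omega_j$ whose vertex values and edge means agree between subdomains. Its subspace of continuous functions is $\Wh$. A local interface function is \emph{dual} if its vertex values and edge means vanish. The dual functions that vanish at all nodes outside $\G$ form a space $W_\G$. We let $y_\G^{(j)}\in W_\G$ be the restriction of $y^{(j)}$ to $\G$, with its mean removed if $\G$ is an edge.

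The harmonic extension $\Hc_j\xi$ of a local interface function $\xi$ is defined by $a_j(\Hc_j\xi,\phi)=0$ for all $\phi$ vanishing on $\Gamma$. It exists and is unique by \eqref{ell}. The local Schur complement $S^{(j)}_\Gamma$ has the form $s_j(\xi,\zeta)=a_j(\Hc_j\xi,\Hc_j\zeta)$, and
\begin{equation}\label{anyext}
 s_j(\xi,\zeta)=a_j(\Hc_j\xi,X)\quad\text{for every finite element extension $X$ of $\zeta$.}
\end{equation}
We apply $b_j$, $z_j$ and $|\cdot|_j$ to interface functions through their harmonic extensions. Summing over $j$ gives forms $s=b+z$ on $\Wt$ and the seminorm $|y|_B=b(y,y)^{1/2}$, which is the $B_\Gamma$-norm of \cite{H}. By \eqref{cont}, $|s(y,y')|\le K|y|_B|y'|_B$.

By \eqref{ell} and continuity at the vertices, $|y|_B=0$ only for multiples of the constant triple $(1,1,0)$. All forms vanish when either argument is this triple. We work modulo it, so that $b$ is an inner product and $s$ is nonsingular on $\Wt$.

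\subsection{Preconditioning}

The average $\bar\xi\in W_\G$ of functions $\xi^{(k)}\in W_\G$, $k\in\NG$, is defined in one of two ways. For the \emph{$\rho$-scaling},
\[
 \bar\xi=\sum_{k\in\NG}D^{(k)}\xi^{(k)},\qquad D^{(k)}=\operatorname{diag}\Big(\delta_k^i,\delta_k^e,\frac1{|\NG|}\Big),\qquad
 \delta^\star_k=\frac{\sigma_M^{\star(k)}}{\sum_{l\in\NG}\sigma_M^{\star(l)}} .
\]
For the \emph{deluxe scaling} \cite{DW,BPSWZ}, $\bar\xi=(\sum_kS^{(k)}_\G)^{-1}\sum_kS_\G^{(k)}\xi^{(k)}$, where $S_\G^{(k)}$ is the block of $S_\Gamma^{(k)}$ associated with $W_\G$. Equivalently,
\begin{equation}\label{deluxe}
 \sum_{k\in\NG}s_k(\bar\xi-\xi^{(k)},\zeta)=0\qquad\forall\zeta\in W_\G .
\end{equation}

The projection $E_D:\Wt\to\Wh$ keeps the vertex values and edge means, and replaces every $y_\G^{(j)}$ by the average $\bar y_\G$. Thus $P_D=I-E_D$ is given by
\begin{equation}\label{PD}
 (P_Dy)^{(j)}=\sum_{\G\subset\Gamma\cap\partial\Omega_j}\big(y_\G^{(j)}-\bar y_\G\big),
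\end{equation}
and these local functions are dual.

The BDDC preconditioned operator is $T=\widetilde R_{D,\Gamma}^T\widetilde S_\Gamma^{-1}\widetilde R_{D,\Gamma}\widehat S_\Gamma$. Here $\widetilde R_{D,\Gamma}^T$ is the matrix of $E_D$, while $\widetilde S_\Gamma$ and $\widehat S_\Gamma$ are the matrices of $s$ on $\Wt$ and $\Wh$. In variational form, for $u\in\Wh$,
\begin{equation}\label{T}
 Tu=E_D\ut,\qquad\text{where }\ut\in\Wt\text{ solves}\quad s(\ut,y)=s(u,E_Dy)\quad\forall y\in\Wt .
\end{equation}
GMRES is taken in the inner product $b$. Its $m$-th preconditioned residual $r_m$ minimizes $|p(T)r_0|_B$ over the polynomials $p$ of degree at most $m$ with $p(0)=1$.

\subsection{Face and edge inequalities}

Let $\|\cdot\|_\G$ be the $H^{1/2}_{00}(\G)$ norm if $\G$ is a face and the $L^2(\G)$ norm if it is an edge. Set $\|f\|_1^2=|f|_{H^1}^2+H^{-2}\|f\|^2$. We use the following classical facts \cite[Sections 4.4 and 4.6]{TW}, in which $\G$ is a face or an edge of $\Omega_j$ and $\E$ is an edge of $\Omega_j$.
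\begin{itemize}
\item[(S1)] A scalar finite element function $\xi$ on $\G$ that vanishes on $\partial\G$ has a finite element extension $X$ to $\Omega_j$, zero at the nodes of $\partial\Omega_j\setminus\G$, with $\|X\|_1\lesssim\|\xi\|_\G$.
\item[(S2)] For every scalar finite element function $f$ on $\Omega_j$,
\[
 \|f\|^2_{L^2(\E)}\lesssim\ell\|f\|_1^2,\qquad\|I^h(\theta_\G f)\|_\G^2\lesssim\ell^2\|f\|_1^2,\qquad\|\theta_\G\|_\G^2\lesssim\ell H .
\]
\end{itemize}
If $f$ has zero mean on $\Omega_j$, then $\|f\|_1\lesssim|f|_{H^1}$ by the Poincar\'e inequality, and $Hf_\E^2\lesssim\ell|f|^2_{H^1}$ by (S2). The triangle inequality then gives
\begin{equation}\label{tools}
 \|f-f_\E\|^2\lesssim H^2\ell\,|f|_{H^1}^2,\qquad\|I^h(\theta_\G(f-f_\E))\|_\G^2\lesssim\ell^2|f|_{H^1}^2 .
\end{equation}
Adding a constant to $f$ changes neither side, so \eqref{tools} holds for all $f$.

\section{Convergence rate estimate}\label{conv}

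The estimate involves the quantities
\[
 \Phi=\Big[\max_{k,\star}\frac{\tau\sigma_M^{\star(k)}+H^2\alpha_M}{\tau\sigma_m^{\star(k)}}+\frac{\beta_M}{\beta_m}\Big]\ell^2,\qquad
 \mu=H\max_{k,\star}\Big(\frac{\alpha_M}{\tau\sigma_m^{\star(k)}}\Big)^{1/2},
\]
\[
 \eps=\min\Big\{1,\ K\mu\sqrt\ell+\sqrt{h/H}\Big\}.
\]
Here $\Phi\ge2$ is the factor $\Phi^{\star,k}(H,h)$ of \cite{H} with exponent $n=2$. The first lemma improves \eqref{cont} by the factor $\eps$ when one argument is dual.

\begin{lemma}\label{skew}
Let $Y=\Hc_j\xi$ with $\xi$ dual. Then $|z_j(U,Y)|\lesssim\kappa\eps\,|U|_j|Y|_j$ for every finite element triple $U$ on $\Omega_j$.
\end{lemma}

\begin{proof}
By \eqref{cont} we may assume that $\eps<1$. Let $\bar U_v$ be the mean of $U_v$ on $\Omega_j$. Since $Y_i$ and $Y_e$ have zero edge means, \eqref{tools}, the Poincar\'e inequality and \eqref{ell} give
\begin{equation}\label{small}
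 K\sqrt{\alpha_M}\,\|Y_v\|\lesssim\eps|Y|_j,\qquad\sqrt{\alpha_m}\,\|U_v-\bar U_v\|\lesssim\eps|U|_j .
\end{equation}
Put $\beta=1-\tau R_w\ge\beta_m$, $\lambda=\tau R_v/\beta$ and $g=Y_w-\lambda Y_v$. Applying \eqref{cont} to the constant triples $(1,0,0)$ and $(0,0,1)$ gives $\beta\lambda^2\le K^2\alpha_M$. Hence
\begin{equation}\label{g}
 \sqrt{\beta_m}\,\|\lambda Y_v\|\lesssim\eps|Y|_j,\qquad\sqrt{\beta_m}\,\|g\|\lesssim|Y|_j .
\end{equation}
The gating block of $a_j$ is symmetric, so $z_j[0,U_w;0,g]=0$ and
\[
 z_j(U,Y)=z_j[U_v,U_w;Y_v,\lambda Y_v]+z_j[U_v-\bar U_v,0;0,g]+\bar U_v\sum_xg(x)\,z_j[1,0;0,\varphi_x].
\]
The first two terms satisfy the required bound by \eqref{kappa}, \eqref{small} and \eqref{g}.

For the third, we show that $g$ is concentrated near $\Gamma$:
\begin{equation}\label{layer}
 \sum_x|g(x)|\lesssim\sum_{x\in\Gamma}|g(x)|\lesssim\frac Hh\,h^{-3/2}\|g\| .
\end{equation}
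The second inequality is Cauchy--Schwarz over $O((H/h)^2)$ nodes. For the first, the equation $a_j(Y,(0,0,\varphi_x))=0$ says that $(g,\varphi_x)=0$ at every interior node $x$. With mass lumping, $g$ therefore vanishes at these nodes. In general, $M_{II}g_I=-M_{I\Gamma}g_\Gamma$, where $M$ is the local mass matrix. We scale $M$ by a factor of order $h^{-3}$, so that $Q=I-M_{II}$ has spectral norm at most a mesh-independent $q<1$. A column of $Q^k$ has $O((k+1)^3)$ nonzero entries. Hence, in the manner of \cite{DMS},
\[
 \|M_{II}^{-1}\|_{1\to1}\le\sum_{k\ge0}\|Q^k\|_{1\to1}\lesssim\sum_{k\ge0}(k+1)^{3/2}q^k\lesssim1 .
\]
Since also $\|M_{I\Gamma}\|_{1\to1}\lesssim1$, this proves \eqref{layer}.

In $z_j[1,0;0,\varphi_x]$, the function $1$ may be replaced by the sum of the basis functions that overlap $\varphi_x$. By \eqref{kappa}, this number is thus $\lesssim\kappa\sqrt{\alpha_m\beta_m}\,h^3$ in absolute value. As $|\bar U_v|\lesssim H^{-3/2}\|U_v\|$, the third term is bounded by a multiple of
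\[
 \kappa\sqrt{h/H}\;\sqrt{\alpha_m}\|U_v\|\;\sqrt{\beta_m}\|g\|\lesssim\kappa\eps\,|U|_j|Y|_j.\qedhere
\]
\end{proof}

The second lemma is the bound for the averaging operator. Its proof follows the usual splitting into faces and edges \cite[Chapter 6]{TW}.

\begin{lemma}\label{avg}
Let $\kappa\eps\le1$. With either scaling, $|P_Dy|_B^2+|E_Dy|_B^2\lesssim\Phi\,|y|_B^2$ for all $y\in\Wt$.
\end{lemma}

\begin{proof}
Fix a face or an edge $\G$. For $\xi\in W_\G$ and $j\in\NG$, set
\[
 t_j(\xi)^2=\sum_\star\big(\tau\sigma_M^{\star(j)}+H^2\alpha_M\big)\|\xi_\star\|_\G^2+\beta_Mh^3\sum_{x\in\G}\xi_w(x)^2 .
\]
By Lemma \ref{skew},
\begin{equation}\label{dualcont}
 |a_j(\Hc_j\xi,X)|\lesssim|\xi|_j|X|_j\qquad\text{for all }X.
\end{equation}
Let $X$ extend $\xi_i$ and $\xi_e$ as in (S1), and $\xi_w$ by zero. Then $|X|_j\lesssim t_j(\xi)$ by \eqref{ell}, and $|\xi|_j^2=a_j(\Hc_j\xi,X)$ by \eqref{anyext}. Therefore
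\begin{equation}\label{ext}
 |\xi|_j\lesssim t_j(\xi).
\end{equation}

If $\G$ is an edge, put $\xi^{(k)}=y_\G^{(k)}$. If it is a face, put $\xi^{(k)}=y_\G^{(k)}-(m_i,m_e,0)\theta_\G$, where $m_\star$ is the mean of $y_\star^{(k)}$ on a fixed edge of $\G$. This mean is primal and does not depend on $k$. In both cases $y_\G^{(j)}-\bar y_\G=\xi^{(j)}-\bar\xi$. Apply \eqref{tools} to the two potentials of $\Hc_ky^{(k)}$, and bound the nodal sum by the $L^2$ norm of its gating component. With \eqref{ell}, this gives
\begin{equation}\label{trace}
 t_k(\xi^{(k)})^2\lesssim\Phi\,|y^{(k)}|_k^2 .
\end{equation}

We claim that $|\bar\xi|_j^2\lesssim\sum_{k\in\NG}t_k(\xi^{(k)})^2$. For the $\rho$-scaling, $\sigma_M^{\star(j)}(\delta_k^\star)^2\le\sigma_M^{\star(k)}$ and all weights are at most one. Hence $t_j(D^{(k)}\xi^{(k)})\le t_k(\xi^{(k)})$, and \eqref{ext} gives the claim. For the deluxe scaling, we take $\zeta=\bar\xi$ in \eqref{deluxe} and use \eqref{dualcont}:
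\[
 \sum_k|\bar\xi|_k^2=\sum_ks_k(\xi^{(k)},\bar\xi)\lesssim\sum_k|\xi^{(k)}|_k\,|\bar\xi|_k .
\]
The claim follows from the Cauchy--Schwarz inequality and \eqref{ext}.

By the claim, \eqref{ext} and \eqref{trace}, we have $|y_\G^{(j)}-\bar y_\G|_j^2\lesssim\Phi\sum_{k\in\NG}|y^{(k)}|_k^2$. Each subdomain has a bounded number of faces, edges and neighbours. Summation in \eqref{PD} thus bounds $P_D$, and hence $E_D=I-P_D$.
\end{proof}

\begin{theorem}\label{main}
Assume \eqref{ell}, let the vertex values and edge means be primal, and use either the $\rho$-scaling or the deluxe scaling. There is a constant $C_0\ge1$, depending only on shape regularity and quasi-uniformity, with the following property. If
\[
 c_0:=1-C_0\,\kappa\,\eps\,\Phi^{1/2}>0,
\]
then, for all $u\in\Wh$,
\[
 \frac{c_0}K\,b(u,u)\le b(u,Tu),\qquad b(Tu,Tu)\le(C_0K\Phi)^2\,b(u,u),
\]
and the GMRES residuals satisfy
\[
 |r_m|_B\le\Big(1-\frac{c_0^2}{C_0\Phi}\Big)^{m/2}|r_0|_B .
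\]
\end{theorem}

\subsection{Proof of the upper bound}

Since $c_0>0$ implies $\kappa\eps\le1$, both lemmas apply. The local components of $P_Dy$ are dual. We can therefore fix $C_0\ge1$ so that, for all $u,y\in\Wt$,
\begin{equation}\label{two}
 |E_Dy|_B^2\le C_0\Phi|y|_B^2,\qquad|z(u,P_Dy)|\le C_0\kappa\eps\Phi^{1/2}|u|_B|y|_B=(1-c_0)|u|_B|y|_B .
\end{equation}
Let $u\in\Wh$. As in \cite{TL}, we test \eqref{T} with $y=u$ and with $y=\ut$:
\begin{equation}\label{test}
 s(\ut,u)=|u|_B^2,\qquad|\ut|_B^2=s(u,Tu).
\end{equation}
Then
\[
 |Tu|_B^2\le C_0\Phi\,|\ut|_B^2\le C_0\Phi K\,|u|_B|Tu|_B,
\]
which is the upper bound.

\subsection{Proof of the lower bound and of the residual estimate}

The first relation in \eqref{test} reads $-z(u,\ut)=|u|_B^2-b(u,\ut)$. Since $Tu=\ut-P_D\ut$, the second one gives
\begin{equation}\label{key}
\begin{aligned}
 b(u,Tu)&=s(u,Tu)-z(u,\ut)+z(u,P_D\ut)\\
 &=|\ut|_B^2+|u|_B^2-b(u,\ut)+z(u,P_D\ut).
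\end{aligned}
\end{equation}
The first three terms add up to at least $|u|_B|\ut|_B$. By \eqref{two},
\[
 b(u,Tu)\ge c_0\,|u|_B\,|\ut|_B .
\]
Now $|\ut|_B\ge|u|_B/K$ by \eqref{test}, and this proves the lower bound. Also $|\ut|_B\ge(C_0\Phi)^{-1/2}|Tu|_B$ by \eqref{two}. For $u\neq0$ it follows that
\begin{equation}\label{step}
 \min_{t\in\mathbb R}|u-tTu|_B^2=|u|_B^2-\frac{b(u,Tu)^2}{|Tu|_B^2}\le\Big(1-\frac{c_0^2}{C_0\Phi}\Big)|u|_B^2 .
\end{equation}
By the minimizing property of GMRES, $|r_{m+1}|_B\le|r_m-tTr_m|_B$ for every $t$. Taking $u=r_m$ in \eqref{step} completes the proof. \qed

\medskip
The one-step argument is that of Eisenstat, Elman and Schultz \cite{EES}. Estimating the angle between $u$ and $Tu$ without using the norm of $T$ is in the spirit of Starke \cite{S}. It is the reason why only the first power of $\Phi$ enters the rate.

\subsection{The estimate in its original form}

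In \cite[Theorem 5.1]{H}, the inequalities $c\,b(u,u)\le b(u,Tu)$ and $b(Tu,Tu)\le C\,b(u,u)$ are worded as hypotheses. Read in this way, that theorem follows from the equality in \eqref{step}. Its substance is that the residual estimate holds with specific values of $c$ and $C$ when $h$ is small and $c>0$. We now recover these values. Let $\Phi_n=\Phi\,\ell^{\,n-2}$. The exponent used in \cite{H} is $n=2$ for the $\rho$-scaling and $n=3$ for the deluxe scaling.

\begin{corollary}\label{cor}
Assume \eqref{ell}, with the primal space and scalings of Theorem \ref{main}. Let $n\in\{2,3\}$, let $h$ be so small that $(h/H)^3\le\mu^2$, and suppose that
\[
 c_0^*:=1-C_1K^4\,\frac{H^2}h\,\max_{k,\star}\frac{[\sigma_M^{\star(k)}]^{1/2}}{\sqrt\tau\,\sigma_m^{\star(k)}}\;\Phi_n(\Phi_n-1)^{1/2}>0,\qquad C_1=2C_0\sqrt{\alpha_M}.
\]
Set $c=c_0^*/K^2$ and $C=C_0\Phi_nK^2$. Then $c\,b(u,u)\le b(u,Tu)$ and $b(Tu,Tu)\le C^2\,b(u,u)$ for all $u\in\Wh$, and
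\[
 |r_m|_B\le\Big(1-\frac{c^2}C\Big)^{m/2}|r_0|_B .
\]
\end{corollary}

\begin{proof}
We have $\sqrt\ell\le H/h$ and $\sqrt{h/H}\le\mu H/h$, so $\eps\le2K\mu H/h$. Moreover, $\kappa K\le K^4$, $\Phi^{1/2}\le\Phi_n(\Phi_n-1)^{1/2}$ and $\sigma_m^{-1/2}\le\sigma_M^{1/2}/\sigma_m$. Hence $c_0\ge c_0^*$. Theorem \ref{main} applies and gives all three inequalities, because $K\ge1$ and $\Phi_n\ge\Phi$.
\end{proof}

The factors $C_0$ and $C_1$ correspond to the generic constants that occur in the proofs of \cite{H} and are omitted from the statement there.

\begin{remark}[The two corrections]\label{corr}
(i) In \cite{H}, the letter $K$ denotes a quantity of order $\tau$ that plays the role of our $\kappa$. It is also used as the continuity constant of $a_j$, which cannot be smaller than one. On a fixed mesh $\Phi_n=O(1/\tau)$, so the printed constants satisfy $C\to0$ and $c\to\infty$ as $\tau\to0$. The two printed inequalities, however, force $c^2\le C$. We have therefore taken $K=1+\kappa$.

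(ii) The chain of inequalities in \cite[Section 5.1]{H} yields the factor $K^2\Phi_n^2$ in the upper bound, as does Theorem \ref{main}, but it is recorded as $K^2\Phi_n$. The latter bound is false in general, even with $K=1+\kappa$ and a generic constant.

To see this, use the $\rho$-scaling with conductivities such that $\delta_1^i\ne\delta_1^e$ on a face of $\Omega_1$, and let $x$ be a node of that face. Fix the mesh and the Newton iterate, and let $\tau\to0$. With the constants of Remark \ref{smalltau}, $K\to1$ and $c_0\to1$. Let $y\in\Wt$ be the trace of $(\varphi_x,\varphi_x,0)$ on $\Omega_1$ and zero on the other subdomains. By \eqref{anyext} and \eqref{cont}, $|y|_B^2=O(\tau)$. The function $u=E_Dy$ has $u_v(x)=\delta_1^i-\delta_1^e$, so $|u|_B$ stays bounded away from zero. By \eqref{T} and \eqref{test},
\[
 |u|_B^4=s(\ut,y)^2\le K^2|y|_B^2|\ut|_B^2\le K^3|y|_B^2\,|u|_B|Tu|_B .
\]
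Thus $b(Tu,Tu)/b(u,u)$ grows at least like $\tau^{-2}$, while $K^2\Phi_n=O(\tau^{-1})$.
\end{remark}

\begin{remark}
Theorem \ref{main} covers more cases than Corollary \ref{cor}. For fixed $H$ and $\tau$, the quantity $1-c_0^*$ grows faster than $1/h$ under refinement. By contrast, $\eps\le1$ and Remark \ref{smalltau} give $1-c_0=O\big((\tau+H\sqrt\tau)\,\ell\big)$ for small $\tau$, with a constant depending on $C_0$, $L$, $\chi C_m$ and the conductivities.
\end{remark}

\section{Conclusion}

Under the ellipticity bounds \eqref{ell} and the condition $c_0>0$, the convergence rate estimate for the non-symmetric Bidomain Jacobian system follows from the identity \eqref{key} and two local lemmas. Both scalings obey the same bound, with the factor $(1+\log(H/h))^2$. The identity uses only the variational definition \eqref{T} of the preconditioned operator, so it may also shorten the analysis of BDDC for other non-symmetric positive definite problems.

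\begin{thebibliography}{99}

\bibitem{BPSWZ} L.~Beir\~ao da Veiga, L.~F.~Pavarino, S.~Scacchi, O.~B.~Widlund and S.~Zampini, Isogeometric BDDC preconditioners with deluxe scaling, \emph{SIAM J. Sci. Comput.} 36 (2014), A1118--A1139.

\bibitem{DMS} S.~Demko, W.~F.~Moss and P.~W.~Smith, Decay rates for inverses of band matrices, \emph{Math. Comp.} 43 (1984), 491--499.

\bibitem{D} C.~R.~Dohrmann, A preconditioner for substructuring based on constrained energy minimization, \emph{SIAM J. Sci. Comput.} 25 (2003), 246--258.

\bibitem{DW} C.~R.~Dohrmann and O.~B.~Widlund, A BDDC algorithm with deluxe scaling for three-dimensional $H(\mathrm{curl})$ problems, \emph{Comm. Pure Appl. Math.} 69 (2016), 745--770.

\bibitem{EES} S.~C.~Eisenstat, H.~C.~Elman and M.~H.~Schultz, Variational iterative methods for nonsymmetric systems of linear equations, \emph{SIAM J. Numer. Anal.} 20 (1983), 345--357.

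\bibitem{H} N.~M.~M.~Huynh, Newton-Krylov-BDDC deluxe solvers for non-symmetric fully implicit time discretizations of the Bidomain model, arXiv:2102.08736 (2021).

\bibitem{HPS} N.~M.~M.~Huynh, L.~F.~Pavarino and S.~Scacchi, Parallel Newton-Krylov-BDDC and FETI-DP deluxe solvers for implicit time discretizations of the cardiac Bidomain equations, \emph{SIAM J. Sci. Comput.} 44 (2022), B224--B249.

\bibitem{MDT} J.~Mandel, C.~R.~Dohrmann and R.~Tezaur, An algebraic theory for primal and dual substructuring methods by constraints, \emph{Appl. Numer. Math.} 54 (2005), 167--193.

\bibitem{MC} M.~Murillo and X.-C.~Cai, A fully implicit parallel algorithm for simulating the non-linear electrical activity of the heart, \emph{Numer. Linear Algebra Appl.} 11 (2004), 261--277.

\bibitem{S} G.~Starke, Field-of-values analysis of preconditioned iterative methods for nonsymmetric elliptic problems, \emph{Numer. Math.} 78 (1997), 103--117.

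\bibitem{TW} A.~Toselli and O.~B.~Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.

\bibitem{TL} X.~Tu and J.~Li, A balancing domain decomposition method by constraints for advection-diffusion problems, \emph{Commun. Appl. Math. Comput. Sci.} 3 (2008), 25--60.

\bibitem{TZZ} X.~Tu, S.~Zeng and J.~Zhang, BDDC for reaction-diffusion equations with complex coefficients, arXiv:2612.29614 (2026).

\bibitem{TZ} X.~Tu and J.~Zhang, BDDC algorithms for advection-diffusion problems with HDG discretizations, arXiv:2103.09296 (2021).

\end{thebibliography}

\end{document}
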